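# Approximate Pixel Labeling for Arbitrary Metrics in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pixel labeling problems in which the observations are labels, and one metric on the $k$ labels gives both the data cost and the smoothness cost. This is the 0-extension problem. Felzenszwalb, Pap, Tardos and Zabih solve it exactly for tree metrics with the equivalent of $O(\log k)$ min cuts. For general metrics, embedding into a tree keeps this speed but loses a factor $O(\log k)$, and the better guarantees come from large linear programs. We obtain those guarantees, up to constant factors, at close to the speed of the tree algorithm.

Our first algorithm calls the tree algorithm once per distance scale and has expected ratio $O(\sigma)$ on $\sigma$-decomposable metrics. This is a constant for planar label metrics, for bounded doubling dimension, and for truncated color distances. Our second algorithm takes any metric given as a table or a graph, with polynomially bounded integer data. It is randomized and achieves ratio $O(\log k/\log\log k)$ in time $M^{1+o(1)}$, where $M$ is the input size. On planar neighborhood systems, such as 4-connected grids, it achieves ratio $O(1/\varepsilon)$ in time $O(M^{1+\varepsilon})$.

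## 1. Pixel Labeling Problems with Arbitrary Metrics

When pixels are labeled by colors or feature vectors, there can be as many labels as pixels. A method that spends one graph cut per label then takes at least quadratic time. Felzenszwalb, Pap, Tardos and Zabih [12] showed that a logarithmic number of cuts suffices when the labels form a tree. They suggested that their method might serve as a subroutine for more general problems.

Most useful distances are not tree metrics, and for them exact minimization is generally NP-hard [17]. The question is then how much approximation quality must be given up to keep the speed. We show that, compared with three of the main polynomial-time guarantees, only a constant factor is lost.

### 1.1. The energy minimization problem

Let $d$ be a metric on a set $\mathcal L$ of $k\ge2$ labels. We minimize

$$E(x)=\sum_{(i,o)\in\mathcal O}\lambda_{io}\,d(x_i,o)+\sum_{(i,j)\in\mathcal N}\lambda_{ij}\,d(x_i,x_j)\qquad(1)$$

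over all assignments of labels $x_i\in\mathcal L$ to pixels. The neighborhood system $\mathcal N$ is a graph on the pixels. A pair $(i,o)\in\mathcal O$ says that label $o$ was observed at pixel $i$, and a pixel may have any number of observations. The weights are positive integers.

We call the summands *terms*, and view each as an edge joining two pixels, or a pixel and a label. Setting $x_a=a$ for every label $a$ gives $E(x)=\sum_{e=uv}\lambda_e\,d(x_u,x_v)$. Let $m$ be the number of pixels and terms. Let $x^*$ be an optimal labeling, with energy $\mathrm{OPT}$. A component of $\mathcal N$ without observations can be given a constant label, so we assume there are none.

We write $d_{\min}$ and $d_{\max}$ for the smallest and largest nonzero distances, and put $\Phi=2d_{\max}/d_{\min}$. The time for a max flow on a graph of size $m$ is $f(m)$. As in [12], we assume $f(m_1)+f(m_2)\le f(m_1+m_2)$.

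The metric is *$\sigma$-decomposable*, for $\sigma\ge1$, if for every $\Delta>0$ there is a random partition of $\mathcal L$ into clusters of diameter at most $\Delta$ with

$$\Pr[a\text{ and }b\text{ are separated}]\le\sigma\,d(a,b)/\Delta\quad\text{for all }a,b.\qquad(2)$$

Metrics of planar graphs, or of graphs excluding a fixed minor, have $\sigma=O(1)$ [18]. Metrics of doubling dimension $q$ have $\sigma=O(q)$ [14].

### 1.2. Application: robust color denoising

Let $\mathcal L\subset\mathbb R^3$ be any palette, and let $d(a,b)=g(\|a-b\|_2)$. Here $g$ is continuous, concave and nondecreasing, and vanishes only at 0. The truncated distance $g(z)=\min(z,\text{const})$ is one example.

This metric is 3-decomposable. For $\Delta\ge d_{\max}$, use a single cluster. Otherwise choose $z_0$ with $g(z_0)=\Delta$, and use a randomly shifted grid of cubes with diagonal $z_0$. Two colors at Euclidean distance $z$ are separated with probability at most $\min(1,3z/z_0)$. By concavity and monotonicity this is at most $3g(z)/\Delta$.

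With 8-bit channels we have $\Phi<2^{10}$. Our first algorithm then gives a constant-factor approximation with at most ten calls to the tree algorithm and ten further max flows, for any palette and any neighborhood system.

### 1.3. Summary of our results

The *peeling algorithm* (section 3) has expected ratio $1+128\sigma$. It samples $O(\log\Phi)$ partitions of the labels and computes the equivalent of $O(\log\Phi\log k)$ max flows. It works from fine scales to coarse ones. The main point of the analysis is that each part of the optimal energy is charged at only a constant number of scales.

The *landmark algorithm* (section 4) handles every metric, given as a table or as a weighted graph. Let $M$ be the input size, and suppose all data are polynomially bounded integers. With probability at least $9/10$ the algorithm achieves ratio $O(\log k/\log\log k)$, in expected time $M^{1+o(1)}$. No asymptotically better ratio is known in polynomial time.

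Under the same assumptions, if $\mathcal N$ is planar, a different final step achieves ratio $O(1/\varepsilon)$ in expected time $O(M^{1+\varepsilon})$, for any fixed $\varepsilon\in(0,1)$ (section 5).

## 2. Related Work

Expansion moves [4] use at least $k$ min cuts, and their standard guarantee is $2d_{\max}/d_{\min}$. Hierarchical graph cuts [19] give ratio $O(\log k)$, again with a number of cuts that grows with $k$. Both methods allow arbitrary data terms, which ours do not.

### 2.1. Approximation algorithms for 0-extension

Karzanov [17] introduced 0-extension. Călinescu, Karloff and Rabani [6] obtained ratio $O(\log k)$, and $O(1)$ when the underlying graph is planar. Fakcharoenphol, Harrelson, Rao and Talwar [10] improved the general bound to $O(\log k/\log\log k)$. Archer et al. [1] obtained $O(\sigma)$ for decomposable metrics; see also Lee and Naor [20]. These algorithms all round a linear program. Constant ratios are impossible in general under standard complexity assumptions [16], and Chen and Zhu [7] give almost tight hardness.

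A fast alternative is to sample a tree as in [11] and run the algorithm of [12] on it, which gives ratio $O(\log k)$. The distortion of such trees can be $\Omega(\log k)$ even for planar metrics [15]. Fast constant-factor methods exist for particular metrics, such as the Potts metric. We know of no earlier algorithm of comparable speed with ratio $o(\log k)$ for any of the three classes in section 1.3 as a whole.

Several of our tools are borrowed. Linking successive boundaries by flows is familiar from hierarchical cut approximators, for example [22]. The landmarks of section 4 and the stretch argument in Lemma 4.2 follow Thorup and Zwick [25]. Distances to random sets are used as in Matoušek [23], and the random-order and planar rounding steps follow [6]. What is new in section 4 is that a relaxation with few constraints is exact at certain scales, and that the expensive part of the rounding can be confined to those scales.

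### 2.2. The tree algorithm on a star

We use [12] only for stars. For a set of labels $C$ and a set of pixels $S$, let $\mathrm{cut}_C(S)$ be the total weight of the terms with exactly one end in $S\cup C$.

**Theorem 2.1** *([12]; see also [13, 21]) Given a partition $P$ of $\mathcal L$, one can compute disjoint pixel sets $S_C$, $C\in P$, such that each $S_C$ minimizes $\mathrm{cut}_C$, in time $O((f(m)+k)\log k)$.*

To obtain this form, take a star with unit edges and one leaf per cluster. Extra observations can be placed on auxiliary pixels. If $S_C$ is the set of pixels at leaf $C$, the energy is $\sum_C\mathrm{cut}_C(S_C)$. For disjoint $C,C'$ we have

$$\mathrm{cut}_C(S\setminus S')+\mathrm{cut}_{C'}(S'\setminus S)\le\mathrm{cut}_C(S)+\mathrm{cut}_{C'}(S'),$$

so the inclusion-minimal minimizers are disjoint. An optimal star labeling therefore minimizes every summand. These are the isolating cuts of Dahlhaus et al. [9].

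## 3. The Peeling Algorithm

In the description and the proofs, a term of weight $\lambda$ is treated as $\lambda$ parallel terms of weight 1. Section 3.2 shows how to avoid this expansion.

Let $\Delta_j=2^{j-1}d_{\min}$, and let $J=\lceil\log_2\Phi\rceil$, so that $\Delta_J\ge d_{\max}$. The algorithm keeps a set of *active* pixels and a set of *anchors*. An anchor has a fixed label and sits on an active pixel. Initially all pixels are active and the anchors are the observations. The *current instance* consists of the active pixels and the edges between them, with the anchors as its observations.

Round $j=0,\dots,J$ has four steps.

1. Draw a fresh partition $P_j$ satisfying (2) with $\Delta=\Delta_j$. Compute the sets $S_C$ of Theorem 2.1 for the current instance. In round $J$, instead use the single cluster $C=\mathcal L$ and let $S_C$ contain all active pixels.
2. For each $C$, give all of $S_C$ one arbitrary label from $C$. These pixels are now *finished*.
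3. Call an anchor on $S_C$ *native* if its label is in $C$, and *foreign* otherwise. The *exits* of $S_C$ are its foreign anchors and the edges of the current instance that leave it. Match every exit to a different native anchor, using edge-disjoint paths inside $S_C$.
4. If an exit is an edge to a pixel that stays active, move the matched anchor along its path and across that edge. All other anchors on newly finished pixels *die*.

The paths in step 3 exist by the max-flow min-cut theorem. An integral maximum flow from $C$ to $\mathcal L\setminus C$ saturates every exit outward, and it enters $S_C$ only through native anchors.

Step 4 is essential. A finished pixel passes an original observation to its active neighbor, rather than its own label. The rounding error of step 2 is therefore never passed on to later rounds.

### 3.1. Proof of correctness

Let $U_j$ be the active set and $b_j$ the number of anchors at the start of round $j$. For $j>J$ put $U_j=\emptyset$ and $b_j=0$. The *price* of a term $uv$ is $d(x^*_u,x^*_v)$, so all prices sum to $\mathrm{OPT}$.

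The *trail* of an anchor is its observation term followed by the edges along which it has moved. We use three facts.

- Trails are pairwise disjoint. The paths of one round are disjoint, and their edges then leave the current instance.
- If an anchor with label $o$ sits on $v$, then $d(o,x^*_v)$ is at most the price of its trail, by the triangle inequality.
- The last terms of the living anchors' trails are exactly the terms joining an active pixel to a finished pixel or to a label. This follows by induction from steps 3 and 4.

We first show that the energy is small if the number of anchors falls quickly.

**Lemma 3.1** *The output $x$ satisfies $E(x)\le\mathrm{OPT}+\frac52\sum_{j\ge1}\Delta_jb_j$.*

PROOF: An exit that does not lead to a surviving active pixel *links* two anchors. A foreign anchor is linked to its matched native anchor. An edge between $S_C$ and $S_{C'}$ links the two native anchors matched to it.

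Linked anchors die, and each anchor belongs to at most one link. Their two trails, the matching paths and the exit form a walk between their labels $o$ and $o'$. Walks of different links share no term. Hence the distances $d(o,o')$, summed over all links, total at most $\mathrm{OPT}$.

Let $\Delta'_j=\Delta_j$ for $j\ge1$ and $\Delta'_0=0$. The clusters of $P_j$ have diameter at most $\Delta'_j$, because $P_0$ consists of singletons. Consider a term whose last active end finishes in round $j$. There are three cases.

If both ends lie in the same $S_C$, the term costs nothing.

If it joins $S_C$ to a different $S_{C'}$, it costs at most $d(o,o')+2\Delta'_j$, where $o,o'$ are the labels of its link. Charge $\Delta'_j$ to each of the two linked anchors.

Otherwise it is the last term of the trail of an anchor with label $o$, sitting on some $v\in S_C$. Its other end is either $o$ itself, or a pixel labeled in an earlier round from a cluster containing $o$. The label of that end is thus within $\Delta'_j/2$ of $o$. If the anchor is native, then $d(o,x_v)\le\Delta'_j$. If it is foreign, then $d(o,x_v)\le d(o,o')+\Delta'_j$, where $o'$ is the other label of its link. Charge $\frac32\Delta'_j$ to the anchor.

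Each link is used once, and each anchor is charged at most $\frac52\Delta'_j$ in round $j$. ■

Comparing each round with all of $x^*$ would lose a factor $J$. We compare it only with the part of the instance that disappears within four rounds. Define $X_j$ as the sum of

- the prices of the edges with both ends in $U_j\setminus U_{j+4}$, and
- the distances $d(o,x^*_v)$ over the anchors that die in rounds $j,\dots,j+3$, where $o$ is the anchor's label and $v$ is its position at the start of round $j$.

An edge appears in the first sum for at most four values of $j$. An anchor appears in the second sum for at most four values of $j$, and each time it contributes at most the price of its final trail. So in every run

$$\sum_jX_j\le8\,\mathrm{OPT}.\qquad(3)$$

**Lemma 3.2** *For $0\le j<J$,*

$$\mathbb E\,b_{j+1}\le3\,\mathbb E\,b_{j+4}+\frac{2\sigma}{\Delta_j}\,\mathbb E\,X_j.$$

PROOF: The set $U_{j+4}$ depends on $P_j$, so we cannot apply (2) directly to the terms of $X_j$. Instead, condition on the history before round $j$, and consider a second run that continues from this history with independent randomness. Let $Z$, $b'$ and $X'$ be its values of $U_{j+4}$, $b_{j+4}$ and $X_j$. The second run appears only in this proof.

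All cuts below are taken in the current instance of round $j$. An anchor that survives the real round either sits outside every $S_C$, or crosses an edge leaving some $S_C$. Therefore

$$b_{j+1}\le\sum_{C\in P_j}\mathrm{cut}_C(S_C)\le\sum_{C\in P_j}\mathrm{cut}_C(T_C),\qquad T_C=\{v\in U_j\setminus Z:\ x^*_v\in C\}.$$

We count the contributions to the last sum. Edges inside $Z$ contribute nothing. An edge between $Z$ and $U_j\setminus Z$ contributes 1, and so does an anchor on $Z$. By the third fact about trails, applied to the second run, there are exactly $b'$ such edges and anchors.

An edge $uv$ inside $U_j\setminus Z$ contributes 2 if $P_j$ separates $x^*_u$ from $x^*_v$, and 0 otherwise. An anchor with label $o$ on $v\in U_j\setminus Z$ contributes 2 if $P_j$ separates $o$ from $x^*_v$, and 0 otherwise.

At most $b'$ of these last anchors are alive at the start of round $j+4$ in the second run. They contribute at most $2b'$. All remaining edges and anchors are counted in $X'$. Since $P_j$ is independent of the history and of the second run, (2) bounds their expected contribution by $2\sigma X'/\Delta_j$.

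Finally, $b'$ and $X'$ have the same distributions as $b_{j+4}$ and $X_j$. Taking expectations gives the claim. ■

**Theorem 3.3** *For a $\sigma$-decomposable metric and any neighborhood system, the peeling algorithm returns $x$ with $\mathbb E\,E(x)\le(1+128\sigma)\,\mathrm{OPT}$.*

PROOF: Let $B=\sum_{j\ge1}\Delta_j\,\mathbb E\,b_j$, which is finite. Multiply Lemma 3.2 by $\Delta_{j+1}=2\Delta_j=\Delta_{j+4}/8$ and sum over $j$. With (3) we obtain

$$B\le\tfrac38B+32\sigma\,\mathrm{OPT}.$$

Thus $\frac52B\le128\sigma\,\mathrm{OPT}$, and Lemma 3.1 completes the proof. ■

### 3.2. Running time

We store identical anchors as weighted bundles. The flows of step 3 live on disjoint pixel sets, so one max flow computation finds them all. Dynamic trees [24] give the endpoints and amounts of a path decomposition in $O(m\log m)$ time.

Each path removed in the decomposition exhausts the flow on some arc. If the path creates a new bundle, that arc is a native bundle, an edge inside $S_C$, or an edge to a pixel that stays active. Each of these leaves the current instance. So the number of bundles plus active edges never increases, and every current instance has size $O(m)$.

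Apart from sampling the $J$ partitions, the total time is therefore

$$O\big(\log\Phi\cdot((f(m)+k)\log k+m\log m)\big).$$

The partitions do not depend on the image. For the color distances of section 1.2, sampling one amounts to bucketing the labels into grid cells. For planar label graphs it takes a constant number of shortest path computations [18].

## 4. The Landmark Algorithm

A general metric can have $\sigma=\Theta(\log k)$, so beating $\log k$ requires a different method. We compute lengths for the terms that respect a small number of distance functions, and then round these lengths.

In this section and the next, $d$ is the shortest path metric of a connected graph $H$ on $\mathcal L$ with positive integer edge lengths. A distance table is the case where $H$ is complete. Let $M$ be $m$ plus the size of $H$. We assume that all weights and lengths are bounded by a polynomial in $M$.

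We have $\mathrm{OPT}=0$ exactly when the observations in each component of $\mathcal N$ agree. This case is trivial, so we assume $\mathrm{OPT}\ge1$. The algorithm has an integer parameter $h\ge1$. It uses $k$ only as an upper bound on $|\mathcal L|$, so we may assume $k\ge\max(h,16)$.

### 4.1. Choosing landmarks and tests

Put $p=k^{-3/h}$ and $s=\lceil4\ln k/p\rceil$. Let $A_0=\mathcal L$. For $0\le i<h$, form $A_{i+1}$ by keeping each element of $A_i$ independently with probability $p$. The elements of $A_i$ are the *landmarks* of level $i$. Define

$$r_i(a)=d(a,A_i),\qquad B_i(a)=\{b\in A_i:\ d(a,b)<r_{i+1}(a)\},$$

where the distance to the empty set is infinite.

For each $i<h$, draw $\lceil5e(s+1)\ln k\rceil$ random subsets of $A_i$, including each element independently with probability $1/(s+1)$. The nonempty subsets are the *tests*. Their number is $N=O(hk^{3/h}\log^2k)$.

**Lemma 4.1** *With probability at least $1-3k^{-2}$, all of the following hold.*

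*(a) $A_h=\emptyset$.*

*(b) $|B_i(a)|\le s$ for all labels $a$ and all $i<h$.*

*(c) For all labels $a$, all $i<h$ and all $b\in A_i$, some test $S$ contains $b$ and satisfies $d(a,S)\ge\min(d(a,b),r_{i+1}(a))$.*

PROOF: Part (a) fails with probability at most $kp^h=k^{-2}$.

If $|B_i(a)|>s$, then the $s$ elements of $A_i$ nearest to $a$ were all left out of $A_{i+1}$. This has probability at most $(1-p)^s\le k^{-4}$, and there are at most $k^2$ pairs $(a,i)$.

Now fix landmarks satisfying (b). A random subset $S$ of $A_i$ works in (c) if it contains $b$ and no other element of $B_i(a)$. This has probability at least $1/(e(s+1))$. So all subsets fail with probability at most $k^{-5}$, and there are at most $k^3$ triples $(a,i,b)$. ■

From now on we assume (a), (b) and (c).

Given positive lengths $\ell_e$ for the terms, let $\delta$ be the shortest path distance in the graph formed by the terms together with $H$. On labels we have $\delta\le d$. Call the lengths *admissible* if

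$$\delta(a,b)\ge|d(a,S)-d(b,S)|\quad\text{for all labels }a,b\text{ and all tests }S.$$

**Lemma 4.2** *For admissible lengths, every label $a$ and every $b\in A_i$ with $i<h$ satisfy*

$$\delta(a,b)\ge\min(d(a,b),\,r_{i+1}(a)).\qquad(4)$$

*Moreover, $d(a,b)\le2h\,\delta(a,b)$ for all labels $a,b$.*

PROOF: Inequality (4) follows from (c), since $d(b,S)=0$ for the test given there.

For the second claim let $z=\delta(a,b)$. Suppose $r_i(a)\le iz$, as is true for $i=0$. Choose $c\in A_i$ with $d(a,c)\le iz$. Then $\delta(b,c)\le(i+1)z$. By (4), either $d(b,c)\le(i+1)z$ or $r_{i+1}(b)\le(i+1)z$.

In the first case $d(a,b)\le(2i+1)z$. In the second case we exchange $a$ and $b$ and continue with $i+1$. The second case cannot occur for $i=h-1$, because $r_h=\infty$. ■

So the relaxation may shrink distances by a factor $2h$. However, it preserves the distance from $a$ to a level-$i$ landmark whenever that distance is below $r_{i+1}(a)$.

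### 4.2. Computing the lengths

We use the following form of multiplicative weights [2]. Over $T$ steps one can choose positive probability vectors $y^t$ on at most $m$ coordinates, each before seeing a gain vector $\gamma^t$ with entries in $[0,1]$, so that

$$\max_e\sum_t\gamma^t_e-\sum_ty^t\cdot\gamma^t\le2\sqrt{T\ln m}.\qquad(5)$$

**Lemma 4.3** *Admissible lengths with $\sum_e\lambda_e\ell_e\le8\,\mathrm{OPT}$ can be computed by solving $O(N^3\log^2M)$ min-cost circulation problems of size $O(m)$ with polynomially bounded data. All lengths lie between $M^{-O(1)}$ and $M^{O(1)}$.*

PROOF: Orient the terms arbitrarily. For a test $S$ and nonnegative lengths $z$, define

$$G_S(z)=\min_F\sum_{e=uv}\lambda_e\big(|F(u)-F(v)|-z_e\big)_+,$$

where $F$ is real-valued on pixels and $F(a)=d(a,S)$ on labels. By linear programming duality,

$$G_S(z)=\max_\phi\Big(\mathrm{val}_S(\phi)-\sum_ez_e|\phi_e|\Big).\qquad(6)$$

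Here $\phi$ ranges over flows on the terms that are conserved at pixels and satisfy $|\phi_e|\le\lambda_e$. The quantity $\mathrm{val}_S(\phi)=\sum_{e=uv}\phi_e(F(u)-F(v))$ does not depend on the values of $F$ at pixels.

After merging the labels into one vertex, (6) is a min-cost circulation problem. An observation of label $a$ has costs $z_e\mp d(a,S)$ in its two directions, and optimal potentials give a minimizing $F$.

Let $z^*_e=d(x^*_u,x^*_v)$. Evaluating $\mathrm{val}_S$ with $F(v)=d(x^*_v,S)$ shows that

$$\mathrm{val}_S(\phi)\le\sum_ez^*_e|\phi_e|.\qquad(7)$$

Suppose we know $W$ with $\mathrm{OPT}\le W\le2\,\mathrm{OPT}$, and let $\Lambda=\sum_e\lambda_e$. Run multiplicative weights on the terms for $T=\lceil4N^2\ln m\rceil$ steps. At step $t$, let $z^t_e$ be a multiple of $1/\Lambda$ between $Wy^t_e/\lambda_e$ and $Wy^t_e/\lambda_e+2/\Lambda$. This needs $y^t$ only to polynomial precision, and it gives $\sum_e\lambda_ez^t_e\le3W$.

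Solve (6) for every test, obtaining flows $\phi^{S,t}$, and use the gains

$$\gamma^t_e=\frac1{N\lambda_e}\sum_S|\phi^{S,t}_e|.$$

By (6), (7) and (5),

$$\sum_t\sum_SG_S(z^t)\le N\sum_t\sum_e\lambda_e(z^*_e-z^t_e)\gamma^t_e\le NW\Big(\max_e\sum_t\gamma^t_e-\sum_ty^t\cdot\gamma^t\Big)\le TW.$$

So some step has $\sum_SG_S(z^t)\le W$. With the minimizers $F_S$ of that step, set

$$\ell_e=z^t_e+\sum_S\big(|F_S(u)-F_S(v)|-z^t_e\big)_+.$$

Then $\sum_e\lambda_e\ell_e\le4W$, and $1/\Lambda\le\ell_e\le4W$. Along any term or edge of $H$, each $F_S$ changes by at most the length of that edge. Hence $\ell$ is admissible.

Admissibility holds for every step and every value of $W$. We therefore try all powers of two from 1 to $2\Lambda d_{\max}$ and keep the cheapest lengths found. ■

### 4.3. Rounding at a gap

For every pixel or label $v$ let $R_i(v)=\delta(v,A_i)$. Then $R_0(v)\le R_1(v)\le\dots\le R_h(v)=\infty$.

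Independently choose $\nu\in[16,32]$ and $\mu\in[1,2]$, each with uniformly distributed logarithm, and a uniformly random order of the labels. Label each pixel $v$ as follows.

1. Let $i(v)$ be the first $i$ with $R_{i+1}(v)>\nu R_i(v)$.
2. Say that $v$ *accepts* $b\in A_{i(v)}$ if $\delta(v,b)\le\mu R_{i(v)}(v)$. Let $x_v$ be the first accepted landmark in the random order.

The gap in step 1 ensures both that few landmarks compete for $v$, and that the relaxation has not shrunk the distances between them.

**Lemma 4.4** *For admissible lengths, every term $e=uv$ satisfies $\mathbb E\,d(x_u,x_v)=O(h^232^h+\log s)\,\ell_e$.*

PROOF: Write $\ell=\ell_e$ and $\rho=\max(R_0(u),R_0(v))$. By the choice of $i(v)$, every pixel satisfies $\delta(v,x_v)\le2\cdot32^hR_0(v)$. The same holds trivially for labels. So Lemma 4.2 gives, in every outcome,

$$d(x_u,x_v)\le2h\,(\ell+4\cdot32^h\rho).\qquad(8)$$

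If $\ell\ge\rho/2$, this proves the claim. This case includes all observation terms, for which $\rho\le\ell$.

Now suppose $\ell<\rho/2$. Then $u$ and $v$ are pixels, and $R_0(u)$ and $R_0(v)$ both exceed $\rho/2>\ell$. For each nonempty $A_i$ we have $|\ln R_i(u)-\ln R_i(v)|\le2\ell/\rho$. A given comparison in step 1 therefore differs at $u$ and $v$ with probability at most $4\ell/(\rho\ln2)$. Hence $\Pr[i(u)\ne i(v)]\le6h\ell/\rho$. By (8), this event contributes $O(h^232^h)\,\ell$.

Fix $\nu$ such that $i(u)=i(v)=i$, and let $R=R_i(v)$. Since $\ell$ is smaller than both $R_i(u)$ and $R$, we have $R/2\le R_i(u)\le2R$. Thus every landmark accepted by $u$ or $v$ belongs to

$$Q=\{b\in A_i:\ \delta(v,b)\le5R\}.$$

For $b,b'\in Q$ we have $\delta(b,b')\le10R$, while

$$r_{i+1}(b)\ge R_{i+1}(b)\ge R_{i+1}(v)-5R>11R.$$

So (4) forces $d(b,b')\le10R$, and in particular $b'\in B_i(b)$. It follows that $Q$ has diameter at most $10R$ in the true metric $d$, and that $|Q|\le s$.

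It remains to bound the probability that $x_u\ne x_v$, using the argument of [6]. For $b\in Q$, consider the two ratios $\delta(u,b)/R_i(u)$ and $\delta(v,b)/R_i(v)$. All four distances are at least $R/2$, so the logarithms of the ratios differ by at most $4\ell/R$. Hence exactly one of $u,v$ accepts $b$ with probability at most $6\ell/R$.

Sort $Q$ in increasing order of the smaller ratio. If $x_u\ne x_v$, then the first landmark in the random order that either pixel accepts is accepted by only one of them. For this to be the $n$-th sorted landmark, it must precede the $n-1$ earlier ones in the random order, since each of those is also accepted by at least one pixel. Therefore

$$\Pr[x_u\ne x_v\mid\nu]\le\frac{6\ell}R\sum_{n\le s}\frac1n.$$

Multiplying by the diameter $10R$ gives a contribution of at most $60(1+\ln s)\,\ell$. ■

### 4.4. Running time

The functions $d(\cdot,S)$ and $R_i$ take $N+h$ shortest path computations. A min-cost circulation with polynomially bounded integer data takes almost-linear time [5]. Optimal potentials follow from a shortest path computation with negative lengths, which takes near-linear expected time [3].

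For step 2 of the rounding we use Cohen's least-element lists [8]. Given a randomly ordered set of sources, these take $O(M\log^2M)$ expected time to build. They report the first source within any given radius of a vertex in $O(\log M)$ expected time. We build one set of lists per level.

The total expected time is $h^3k^{9/h}M^{1+o(1)}$.

**Theorem 4.5** *Let the metric be given as a table or a weighted graph, and let all data be polynomially bounded integers. For any neighborhood system, the landmark algorithm runs in expected time $M^{1+o(1)}$. With probability at least $9/10$ it returns $x$ with*

$$E(x)=O\!\Big(\frac{\log k}{\log\log k}\Big)\,\mathrm{OPT}.$$

PROOF: Take $h=\lceil\frac1{10}\log_2\log_2k\rceil$. Then $k^{9/h}=k^{o(1)}$, which gives the running time. We also have $32^h\le32\sqrt{\log_2k}$ and $\log s=O(\log k/\log\log k)$.

On the event of Lemma 4.1, Lemmas 4.3 and 4.4 give the stated bound in expectation. That event fails with probability at most $3/256$. Markov's inequality completes the proof. ■

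## 5. Planar neighborhood systems

For a 4-connected image grid, $\mathcal N$ is planar. We can then partition the pixels instead of the labels, as in [6]. We use the theorem of Klein, Plotkin and Rao [18] in the following form. For a planar graph with edge lengths $\ell_e$ and any $\Delta>0$, one can sample in near-linear time a partition in which vertices of the same part are within distance $\Delta$, and each edge is cut with probability $O(\ell_e/\Delta)$.

**Theorem 5.1** *Under the input assumptions of Theorem 4.5, suppose that $\mathcal N$ is planar, and fix $\varepsilon\in(0,1)$. In expected time $O(M^{1+\varepsilon})$ one can compute a labeling that, with probability at least $9/10$, has energy $O(1/\varepsilon)\,\mathrm{OPT}$.*

PROOF: Compute the lengths of Lemma 4.3 with $h=\lceil10/\varepsilon\rceil$. By section 4.4, this fits within the time bound.

Choose $\theta$ uniformly in $[0,1)$. The *scale* of a pixel $v$ is the least number $2^{\theta+j}$, $j\in\mathbb Z$, that is at least $R_0(v)$. Only $O(\log M)$ scales occur. For each of them, partition $\mathcal N$ with that scale as $\Delta$.

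Group together the pixels that have the same scale and lie in the same part for that scale. In each group choose one pixel, and give its nearest label under $\delta$ to the whole group. Every pixel then satisfies $\delta(v,x_v)\le4R_0(v)$.

Consider a term $uv$ of length $\ell$, and let $\rho=\max(R_0(u),R_0(v))$. In every outcome $\delta(x_u,x_v)\le\ell+8\rho$, which is $O(\ell)$ if $\ell\ge\rho/2$.

Otherwise $u$ and $v$ are pixels, and their scales differ with probability at most $3\ell/\rho$. If the scales agree, their common value is at least $\rho$, so the edge is cut with probability $O(\ell/\rho)$. Thus $\mathbb E\,\delta(x_u,x_v)=O(\ell)$ in both cases.

On the event of Lemma 4.1, Lemmas 4.2 and 4.3 now give expected energy $O(h)\,\mathrm{OPT}$. We finish with Markov's inequality as before. ■

## 6. Conclusions

The speed of the tree algorithm extends well beyond tree metrics. For decomposable metrics, one call per scale recovers the linear programming guarantee up to a constant. For arbitrary metrics, the best known ratio is attainable, up to a constant, in almost-linear time.

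These are worst-case results. We have not optimized the constants or run experiments. The peeling algorithm needs only ordinary max flows, while the landmark algorithm relies on min-cost flow methods that are not yet practical.

Two questions remain. We do not know whether polylogarithmically many min cuts suffice for ratio $O(\log k/\log\log k)$ on all metrics. We also do not know whether planar neighborhood systems admit a fixed constant ratio for every metric in time $M^{1+o(1)}$.
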